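\documentclass[3p]{elsarticle}

\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\ensuremath{\mathbb{X}}}
\newcommand{\A}{\ensuremath{\mathbb{A}}}
\newcommand{\E}{\ensuremath{\mathbb{E}}}
\newcommand{\R}{\ensuremath{\mathbb{R}}}
\newcommand{\bb}{\bar\beta}

\begin{document}

\begin{frontmatter}
\title{The Value Iteration Algorithm with Restarts is Strongly
  Polynomial for a Randomly Perturbed Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The examples showing that value iteration is not strongly polynomial
  have rewards tuned to the discount factor. This note asks what
  happens if a problem with arbitrary real data is fixed first, and
  the discount factor alone is then perturbed at random. Value
  iteration and modified policy iteration remain arbitrarily slow, even
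  with four states. However, if value iteration is given a new action
  elimination test and is restarted from zero after each elimination,
  then it finds all optimal actions in strongly polynomial expected
  time, for discount factors bounded away from one. No linear system is
  solved, the action gaps may be arbitrarily small, and the
  perturbation may be exponentially small. For exponentially small
  perturbations, the bound on the number of iterations is optimal up to
  a constant factor within a natural class of restart schemes.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A finite Markov Decision Process (MDP) with discounted rewards can be
solved by successive approximations, as in value iteration, or by
methods that solve linear systems along the way, as in policy iteration
\cite[Chapter 6]{puterman1994}. For a fixed discount factor $\beta$,
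policy iteration is strongly polynomial \cite{ye2011}; see also
\cite{hansen2013, scherrer2016}. So are the faster algorithms of Graur,
Sidford, and Tu \cite{graur2026}, which alternate approximate
optimization with exact policy evaluation. Feinberg and Huang
\cite{feinberg2014} showed that value iteration is not strongly
polynomial, and Feinberg, Huang, and Scherrer \cite{feinberg2014b}
extended this to modified policy iteration. Both counterexamples
contain a reward extremely close to $\beta/(1-\beta)$, so each instance
is built for one discount factor. This note asks whether value
iterations alone can find an exactly optimal policy in strongly
polynomial time if the discount factor is chosen after the MDP.

The available bounds do not settle this question. Tseng's bound
\cite{tseng1990} involves the number of bits in the data, and the
strongly polynomial bounds of Feinberg and He \cite{feinberg2020} are
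for nearly optimal policies. Lewis and Paul \cite{lewis2019} and
Feinberg and He \cite{feinberg2025} study the number of value
iterations for a given MDP as a function of $\beta$. They find sets on
which this function is bounded, but the bounds depend on the data of
the MDP. Smoothed analyses \cite{spielman2004} of iterative methods for
deterministic games \cite{asadi2026, loff2026} perturb all the rewards,
which separates the optimal actions from the others. Perturbing only
$\beta$ need not produce any such separation.

Section~\ref{sec:example} gives a four-state MDP on which value
iteration and modified policy iteration are arbitrarily slow on a whole
interval of discount factors. Section~\ref{sec:algorithm} shows that
deleting actions and restarting from zero removes this difficulty. If
the MDP has $n$ states and $m$ actions in total, and $\beta$ is uniform
on $[\bb-\delta,\bb]$ for a fixed $\bb<1$, then the restarted algorithm
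finds all optimal actions in
\begin{displaymath}
  O\bigl(mn\,(n\ln m+\ln(1/\delta))\bigr)
\end{displaymath}
expected iterations, whatever the rewards and transition probabilities
are. A similar result holds for modified policy iteration if every
evaluation starts from zero. Section~\ref{sec:lower} shows that on the
order of $n$ restarts and $mn\ln(1/\delta)$ iterations may be needed.
These results concern what value iterations can achieve; they do not
improve on the running time of policy iteration.

Action elimination goes back to MacQueen \cite{macqueen1967}, and
discarding one action per round is the usual route to strong
polynomiality \cite{ye2011, graur2026}. The proof also uses two facts
familiar from sensitive optimality \cite{blackwell1962, miller1969}:
values are rational functions of $\beta$, and finitely many terms of
their expansions determine the rest. The new ingredient is
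Lemma~\ref{lem:error}. It bounds the error of value iteration relative
to the action gaps seen in the first $n$ iterations, which can be
arbitrarily smaller than the Bellman residuals used in the classical
tests.

\section{Example}
\label{sec:example}

Fix $\theta\in(0,1/2)$ and $M>0$, and put $\varepsilon=\theta e^{-M}$.
Take the states $\X=\{1,2,3,4\}$, with action sets
$\A(1)=\A(2)=\{0,1\}$ and $\A(3)=\A(4)=\{0\}$. The transitions are
deterministic,
\begin{displaymath}
  p(3|1,0)=p(2|1,1)=p(2|2,0)=p(4|2,1)=p(3|3,0)=p(4|4,0)=1,
\end{displaymath}
and the rewards are
\begin{displaymath}
  r(1,0)=\varepsilon,\qquad r(2,0)=r(3,0)=1,\qquad r(2,1)=1+\theta,
  \qquad r(1,1)=r(4,0)=0.
\end{displaymath}
Thus state 2 is a copy of state 3 with an added option to quit. None of
the data depend on $\beta$.

\subsection{Discounted-reward criterion}
\label{sec:criterion}

The following notation is used for every MDP in this note. There are
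$n\ge2$ states and $m=\sum_x|\A(x)|$ state-action pairs. The rewards
and transition probabilities are real numbers that do not depend on
$\beta\in(0,1)$, and arithmetic is exact. Write $p_{x,a}$ for the row
vector $p(\cdot|x,a)$. A \textit{policy} $\phi$ selects an action
$\phi(x)\in\A(x)$ at each state, and has a reward vector $r_\phi$ and a
transition matrix $P_\phi$. The set $F$ of policies satisfies
$|F|\le\min\{2^m,m^n\}$. The $j$-step and infinite-horizon values of
$\phi$ are
\begin{displaymath}
  v^\phi_j=\sum_{t=0}^{j-1}\beta^tP_\phi^tr_\phi,\qquad
  v^\phi=\sum_{t=0}^{\infty}\beta^tP_\phi^tr_\phi .
\end{displaymath}
Let $V(x)=\max_{\phi\in F}v^\phi(x)$, and call $\phi$ \textit{optimal}
if $v^\phi=V$. The \textit{gap} of action $a$ at state $x$ is
\begin{displaymath}
  g(x,a)=V(x)-r(x,a)-\beta p_{x,a}V,
\end{displaymath}
and an action is \textit{optimal} if its gap is zero. The vector $V$ is
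the unique solution of $V(x)=\max_a\{r(x,a)+\beta p_{x,a}V\}$, and a
policy is optimal exactly when it uses only optimal actions
\cite[Section 6.2]{puterman1994}. Consequently, deleting nonoptimal
actions changes neither $V$ nor the remaining gaps.

In the example, let $\beta\in[2\theta,1)$. Since
$1/(1-\beta)>1+\theta$, quitting is not optimal, and $V(2)=V(3)$.
Action 1 at state 1 therefore has gap $\varepsilon$ for every such
$\beta$.

\subsection{Running time of value iterations}
\label{sec:value-iteration}

Value iteration starts from $V_0\equiv0$ and computes, for
$j=1,2,\dots$,
\begin{equation}\label{eq:vi}
  Q_j(x,a)=r(x,a)+\beta p_{x,a}V_{j-1},\qquad
  V_j(x)=\max_a Q_j(x,a),\qquad
  g_j(x,a)=V_j(x)-Q_j(x,a).
\end{equation}
An action is \textit{greedy} at iteration $j$ if $g_j(x,a)=0$, and
$\phi^j$ denotes a policy made of such actions.

In the example, $\phi^1$ quits at state 2, so it is not optimal and
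$V_1(2)-V_1(3)=\theta$. For $j\ge1$ we have $V_j(2)\ge1$, and so
$1+\beta V_j(2)>1+\theta$. Quitting is thus never greedy again, and
\begin{displaymath}
  V_j(2)-V_j(3)=\theta\beta^{j-1},\qquad
  Q_{j+1}(1,1)-Q_{j+1}(1,0)=\theta(\beta^j-e^{-M}),\qquad j\ge1.
\end{displaymath}
It follows that $\phi^{j+1}$ is not optimal for any $j<M/(-\ln\beta)$.
This holds for all $\beta\in[2\theta,1)$ at once, and $M$ is arbitrary.

Modified policy iteration \cite{puterman1978} behaves in the same way.
Given positive integers $h_1,h_2,\dots$, it takes $\phi^j$ greedy with
respect to $V_{j-1}$, and obtains $V_j$ by applying the map $v\mapsto
r_{\phi^j}+\beta P_{\phi^j}v$ to $V_{j-1}$ a total of $h_j$ times.
Again only $\phi^1$ quits, so $d_j=V_j(2)-V_j(3)$ equals
$\beta^{h_2+\dots+h_j}d_1$. If $h_1=1$, then $d_1=\theta$. If
$h_1\ge2$, then $d_1\le\theta-\beta\le-\theta$, and in this case we
replace $r(1,0)$ by $-\varepsilon$. In both cases $\phi^{j+1}$ selects
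the wrong action at state 1 whenever $\beta|d_j|>\varepsilon$, and in
particular whenever $h_1+\dots+h_j<M/(-\ln\beta)$.

The delay is caused by a single use of the quitting action, whose
effect stays in all later iterates. Deleting that action after it has
been used does not help, unless the iterates are discarded too.

\section{Algorithm}
\label{sec:algorithm}

Consider now an arbitrary MDP, and put
\begin{displaymath}
  H=\frac{4}{1-\beta},\qquad \gamma=\frac{2\beta}{1+\beta},\qquad
  K_j=nH^{n+1}\gamma^{j-n}.
\end{displaymath}
Observe that $H>4$ and $\beta<\gamma\le\sqrt\beta<1$.
\textit{Restarted value iteration} repeats the following \textit{run},
in which only the actions not yet deleted are used.
\begin{enumerate}
\item Set $V_0\equiv0$ and perform $n$ iterations \eqref{eq:vi}. Let
  $\Delta$ be the largest of the numbers $g_j(x,a)$ with $1\le j\le n$.
\item If $\Delta=0$, stop and output the remaining actions.
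\item Otherwise, continue to the first $j\ge n$ at which some pair
  satisfies $g_j(x,a)>K_j\Delta$. Delete all such pairs and start a new
  run.
\end{enumerate}
The algorithm is deterministic and has no parameters to be chosen. Each
iteration takes $O(mn)$ arithmetic operations.

\subsection{Comparison of two actions under a fixed policy}
\label{sec:series}

For a policy $\phi$, a state $x$, and actions $a,a'\in\A(x)$, define
the \textit{comparison series} of $(\phi,x,a,a')$ by
\begin{displaymath}
  f(z)=\sum_{t=0}^\infty c_tz^t,\qquad c_0=r(x,a)-r(x,a'),\qquad
  c_t=(p_{x,a}-p_{x,a'})P_\phi^{t-1}r_\phi\quad(t\ge1).
\end{displaymath}
Its coefficients do not depend on $\beta$. The partial sums
$f_j(z)=\sum_{t<j}c_tz^t$ satisfy
\begin{equation}\label{eq:partial}
  f_j(\beta)=\bigl[r(x,a)+\beta p_{x,a}v^\phi_{j-1}\bigr]
  -\bigl[r(x,a')+\beta p_{x,a'}v^\phi_{j-1}\bigr],\qquad j\ge1,
\end{equation}
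and $f(\beta)$ is the same difference with $v^\phi$ in place of
$v^\phi_{j-1}$.

The matrix $P_\phi$ fixes the constant vectors, so it induces a linear
map $\bar P$ on the $(n-1)$-dimensional quotient of $\R^n$ by the
constants. The eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ of $\bar P$
have modulus at most 1. Since $p_{x,a}-p_{x,a'}$ annihilates the
constants, it is a linear functional on this quotient. Cramer's rule
for $(I-z\bar P)^{-1}$ now gives
\begin{equation}\label{eq:rational}
  f(z)=\frac{N(z)}{D(z)},\qquad D(z)=\prod_{i=1}^{n-1}(1-\lambda_iz),
  \qquad \deg N\le n-1.
\end{equation}
Let $Z$ be the set of real parts of the roots of all the nonzero
polynomials $N$ that arise in this way from the original MDP. This set
does not depend on $\beta$, and
\begin{equation}\label{eq:Z}
  |Z|\le(n-1)m^2|F|\le m^3|F|.
\end{equation}
Put $\eta=\min\{1,\operatorname{dist}(\beta,Z)\}$, with $\eta=1$ if $Z$
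is empty.

\begin{lemma}\label{lem:series}
  Let $f$ be a comparison series and let
  $\sigma(f)=\sum_{t<n}|c_t|\beta^t$.
  \begin{enumerate}
  \item[(a)] For all $j\ge0$, \
    $|f(\beta)-f_j(\beta)|\le H^{n-1}\gamma^{j-n+1}\sigma(f)$.
  \item[(b)] If $\beta\notin Z$, then
    $\sigma(f)\le(2H/\eta)^{n-1}|f(\beta)|$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For a power series $\psi=\sum_t\psi_tz^t$ and $s\in(0,1)$, write
  $\|\psi\|_s=\sum_t|\psi_t|s^t$. This norm is submultiplicative, so
  $\|D\|_s\le2^{n-1}$ and $\|1/D\|_s\le(1-s)^{1-n}$. Also,
  $\sigma(f)=\|f_n\|_\beta$.

  (a) By \eqref{eq:rational}, $N$ consists of the terms of $Df_n$ of
  degree less than $n$. Hence $\|N\|_\beta\le2^{n-1}\sigma(f)$. Let
  $\rho=\beta/\gamma=(1+\beta)/2$, so that $1-\rho=2/H$. Then
  \begin{displaymath}
    \|f\|_\rho\le(H/2)^{n-1}\|N\|_\rho
    \le(H/2)^{n-1}\gamma^{1-n}\|N\|_\beta
    \le H^{n-1}\gamma^{1-n}\sigma(f).
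  \end{displaymath}
  The claim follows because $|f(\beta)-f_j(\beta)|\le\sum_{t\ge
    j}|c_t|\rho^t\gamma^t\le\gamma^j\|f\|_\rho$.

  (b) If $N=0$, both sides vanish. Otherwise write
  $N(z)=\kappa\prod_i(z-z_i)$. Every root satisfies
  $|\beta-z_i|\ge\eta$, and therefore
  \begin{displaymath}
    \|z-z_i\|_\beta=\beta+|z_i|\le2+|\beta-z_i|\le(3/\eta)|\beta-z_i|.
  \end{displaymath}
  Thus $\|N\|_\beta\le(3/\eta)^{n-1}|N(\beta)|
  \le(6/\eta)^{n-1}|f(\beta)|$. To finish, use
  $\sigma(f)\le\|f\|_\beta\le(H/4)^{n-1}\|N\|_\beta$.
\end{proof}

\subsection{Validity of the elimination test}
\label{sec:test}

Value iteration does not follow a fixed policy. The next lemma controls
the effect of its changes of policy by the comparison series of the
actions that are still present. This is where the restart is needed.

\begin{lemma}\label{lem:error}
  Consider a run in which all optimal actions are present, and let $G$
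  be the largest gap of an action present in it.
  \begin{enumerate}
  \item[(a)] For all $j\ge1$ and all pairs present, \
    $|g_j(x,a)-g(x,a)|\le K_j\Delta$.
  \item[(b)] If $\beta\notin Z$, then $\Delta\le(2H/\eta)^nG$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Fix an optimal policy $\phi$. For each pair $(x,a)$ present, let
  $f^{x,a}$ be the comparison series of $(\phi,x,a,\phi(x))$. Then
  $f^{x,a}(\beta)=-g(x,a)$ and $f^{x,\phi(x)}\equiv0$. Let $\sigma$ be
  the maximum of $\sigma(f^{x,a})$ over these pairs. Put
  $e_j=V_j-v^\phi_j$, and let $\|\cdot\|$ be the maximum norm. Since
  the run starts from zero, $e_0=0$. By \eqref{eq:vi} and
  \eqref{eq:partial},
  \begin{equation}\label{eq:identity}
    Q_j(x,a)-V_j(x)=f^{x,a}_j(\beta)+\beta p_{x,a}e_{j-1}-e_j(x),
    \qquad j\ge1.
  \end{equation}

  We first show that
  \begin{equation}\label{eq:equiv}
    \sigma\le nH\Delta\qquad\text{and}\qquad\Delta\le H\sigma.
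  \end{equation}
  Let $1\le j\le n$. Taking $a=\phi(x)$ in \eqref{eq:identity} gives
  $\|e_j\|\le\Delta+\beta\|e_{j-1}\|$, so $\|e_j\|\le\Delta/(1-\beta)$.
  For an arbitrary $a$, \eqref{eq:identity} then gives
  $|f^{x,a}_j(\beta)|\le2\Delta/(1-\beta)=H\Delta/2$. Each of the $n$
  terms of $\sigma(f^{x,a})$ is the absolute difference of two
  consecutive partial sums, which proves the first inequality. For the
  second, note that $|f^{x,a}_j(\beta)|\le\sigma$ for $j\le n$. Taking
  a greedy $a$ in \eqref{eq:identity} gives
  $\|e_j\|\le\sigma+\beta\|e_{j-1}\|$, so $\|e_j\|\le\sigma/(1-\beta)$.
  For an arbitrary $a$, \eqref{eq:identity} then gives
  $g_j(x,a)\le2\sigma/(1-\beta)\le H\sigma$.

  (a) Let $\tau_j=H^{n-1}\gamma^{j-n+1}\sigma$. By
  Lemma~\ref{lem:series}(a),
  $|f^{x,a}_j(\beta)-f^{x,a}(\beta)|\le\tau_j$. From
  \eqref{eq:identity} and the optimality of $\phi$,
  \begin{equation}\label{eq:recursion}
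    e_j(x)=\max_a\bigl\{f^{x,a}_j(\beta)+\beta p_{x,a}e_{j-1}\bigr\},
    \qquad \max_af^{x,a}(\beta)=0.
  \end{equation}
  Hence $\|e_j\|\le\tau_j+\beta\|e_{j-1}\|$. With $\rho=\beta/\gamma$
  as before, $\beta\tau_{j-1}=\rho\tau_j$ and $1+\rho H/2=H/2$.
  Induction on $j$ therefore yields
  \begin{displaymath}
    \|e_j\|\le\tau_j+\beta\|e_{j-1}\|\le H\tau_j/2,\qquad j\ge1.
  \end{displaymath}
  Using \eqref{eq:identity} once more, and then \eqref{eq:equiv},
  \begin{displaymath}
    |g_j(x,a)-g(x,a)|\le\tau_j+\beta\|e_{j-1}\|+\|e_j\|\le H\tau_j
    \le nH^{n+1}\gamma^{j-n+1}\Delta\le K_j\Delta.
  \end{displaymath}

  (b) Lemma~\ref{lem:series}(b) gives $\sigma\le(2H/\eta)^{n-1}G$, and
  $\Delta\le H\sigma$ by \eqref{eq:equiv}.
\end{proof}

\subsection{Running time of restarted value iterations}
\label{sec:running-time}

For $\beta\notin Z$, define
\begin{equation}\label{eq:J}
  J=n+\left\lceil\frac{2n\ln(H^4/\eta)}{-\ln\beta}\right\rceil.
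\end{equation}
If $j\ge J$, then $\gamma^{j-n}\le\beta^{(j-n)/2}\le(\eta/H^4)^n$.
Since $2n\cdot2^n\le4^n<H^n$, it follows that
\begin{equation}\label{eq:half}
  2K_j(2H/\eta)^n<H^{3n+1}\eta^{-n}\gamma^{j-n}\le1,\qquad j\ge J.
\end{equation}

\begin{theorem}\label{thm:main}
  For every MDP and every $\beta\in(0,1)$, restarted value iteration
  never deletes an optimal action, and if it stops, then its output is
  the set of all optimal actions. If $\beta$ is not one of the at most
  $m^3|F|$ points of $Z$, then it stops after at most $mJ$ iterations
  in total.
\end{theorem}

\begin{proof}
  Suppose that all optimal actions are present at the start of a run.
  By Lemma~\ref{lem:error}(a), they satisfy $g_j(x,a)\le K_j\Delta$ for
  all $j$, so they are still present in the next run. If $\Delta=0$,
  the same bound gives $g(x,a)=g_n(x,a)=0$ for all remaining pairs.
  This proves the first statement.

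  Let $\beta\notin Z$, and consider a run with $\Delta>0$. By
  Lemma~\ref{lem:error}(b), $G>0$, and by \eqref{eq:half},
  $2K_J\Delta<G$. If the run reaches iteration $J$, a pair with gap $G$
  satisfies $g_J(x,a)\ge G-K_J\Delta>K_J\Delta$. So the run deletes an
  action within $J$ iterations. There are at most $m-n$ such runs, and
  the final run has $n$ iterations. The total is at most
  $(m-n)J+n\le mJ$.
\end{proof}

The rewards and transition probabilities enter this bound only through
the distance from $\beta$ to $Z$. Some dependence of this kind is
unavoidable. In the example of \cite{feinberg2014}, the reward
$\beta(1-e^{-M})/(1-\beta)$ puts a point of $Z$ within $e^{-M}$ of
$\beta$, and restarts do not help. A random $\beta$ is unlikely to be
that close to $Z$.

\begin{corollary}\label{cor:random}
  Fix an MDP and numbers $0<\delta<\bb<1$, and let $\beta$ be uniform
  on $[\bb-\delta,\bb]$. Restarted value iteration finds all actions
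  that are optimal for $\beta$ in an expected number of iterations
  \begin{displaymath}
    O\left(\frac{mn}{1-\bb}\,\ln\frac{m|F|}{(1-\bb)\delta}\right),
  \end{displaymath}
  where the implied constant is absolute and
  $\ln|F|\le\min\{m,\,n\ln m\}$.
\end{corollary}

\begin{proof}
  Let $B=2m^3|F|/\delta$. By \eqref{eq:Z}, the probability that
  $\ln(1/\eta)>t$ is at most $\min\{1,Be^{-t}\}$ for $t\ge0$.
  Integrating gives $\E\ln(1/\eta)\le1+\ln B$. Now apply
  Theorem~\ref{thm:main} and \eqref{eq:J}, with $H\le4/(1-\bb)$ and
  $-\ln\beta\ge1-\bb$.
\end{proof}

The result of \cite{feinberg2014} gives, for each discount factor, a
sequence of MDPs whose running times grow arbitrarily quickly. With
restarts, any one sequence can do this for very few discount factors.

\begin{corollary}\label{cor:dimension}
  Consider any sequence of MDPs in which the $k$th has $n_k$ states and
  $m_k\ge k$ actions. For every $\beta$ outside a set of Hausdorff
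  dimension zero, restarted value iteration solves the $k$th MDP in
  $O(n_km_k^2\ln m_k)$ iterations as $k\to\infty$.
\end{corollary}

\begin{proof}
  Let $U_k$ be the set of points at distance less than $m_k^{-m_k}$
  from the set $Z$ of the $k$th MDP. It is a union of at most
  $m_k^32^{m_k}$ intervals of length $2m_k^{-m_k}$. The series
  $\sum_km_k^32^{m_k}(2m_k^{-m_k})^s$ converges for every $s>0$, so the
  points that lie in infinitely many $U_k$ form a set of dimension
  zero. For any other $\beta$ and all large $k$, we have
  $\ln(1/\eta)\le m_k\ln m_k$, and Theorem~\ref{thm:main} applies.
\end{proof}

For rational data, $\beta$ may instead be drawn from a grid of $\lceil
m^3|F|/\alpha\rceil$ equally spaced rational points, where
$\alpha\in(0,1)$. With probability at least $1-\alpha$, the distance
$\eta$ is then at least half of the spacing. The bit lengths within a
run grow at most linearly in $j$, so the space used is also polynomial.

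Theorem~\ref{thm:main} and its corollaries also hold for turn-based
zero-sum stochastic games. At the states of the minimizer, replace the
maxima in \eqref{eq:vi} and \eqref{eq:recursion} by minima, define all
gaps as absolute values, and let $\phi$ in Lemma~\ref{lem:error} be a
pair of optimal strategies. The proofs are otherwise unchanged, since
all the estimates in that lemma are two-sided.

\subsection{Running time of restarted modified policy iterations}
\label{sec:mpi}

Suppose that modified policy iteration discards its value vector
whenever it selects a policy. It then evaluates the current policy
$\phi$ by $v^\phi_h$, for a fixed $h$, and improves $\phi$ with respect
to this vector.

\begin{theorem}\label{thm:mpi}
  Let $\beta\notin Z$ and $h\ge J$. For every policy $\phi$ and state
  $x$, the numbers $r(x,a)+\beta p_{x,a}v^\phi_h$, $a\in\A(x)$, are in
  the same order, including ties, as the numbers $r(x,a)+\beta
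  p_{x,a}v^\phi$.
\end{theorem}

\begin{proof}
  For any comparison series $f$, Lemma~\ref{lem:series} and
  \eqref{eq:half} give
  \begin{displaymath}
    |f(\beta)-f_{h+1}(\beta)|\le K_{h+1}(2H/\eta)^n|f(\beta)|
    \le|f(\beta)|/2.
  \end{displaymath}
  So $f_{h+1}(\beta)$ and $f(\beta)$ are both positive, both negative,
  or both zero. The claim follows from \eqref{eq:partial}.
\end{proof}

Under the same tie-breaking rule, this algorithm therefore visits the
same policies as Howard's policy iteration. The latter reaches an
optimal policy within
$(m-n)\lceil\frac{1}{1-\beta}\ln\frac{1}{1-\beta}\rceil$ iterations
\cite{scherrer2016}. For the random $\beta$ of
Corollary~\ref{cor:random}, choose $h$ by \eqref{eq:J} with
$\alpha\delta/(2m^3|F|)$ in place of $\eta$. Then $h\ge J$ with
probability at least $1-\alpha$. By Section~\ref{sec:value-iteration},
no choice of $h$ gives such a guarantee if the value vector is kept.

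\section{Example requiring many restarts}
\label{sec:lower}

By a \textit{restart scheme} we mean any procedure that repeatedly runs
at least $n$ value iterations from zero on the remaining actions, and
then deletes some of the actions that are not greedy at the last
iteration. It may choose the run lengths and the deletions with full
knowledge of the solution. It \textit{succeeds} when exactly the
optimal actions remain. The algorithm of Section~\ref{sec:algorithm} is
such a scheme.

Fix $\bb\in(0,1)$, a number $0<\delta\le\bb(1-\bb)/2$, an even integer
$k\ge2$, and a positive integer $T$. Let $z_0=\bb-\delta/2$, and write
\begin{displaymath}
  w(z)=-(z-z_0)^k=\sum_{t=0}^kw_tz^t,\qquad
  f(z)=\frac{w(z)}{1-z}=\sum_{t=0}^\infty c_tz^t,\qquad
  C=\sum_{t=0}^\infty|c_t|\bb^t.
\end{displaymath}
Throughout this section $\beta\in[\bb-\delta,\bb]$, so that
$|f_j(\beta)|\le C$ for all $j$. Put
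\begin{displaymath}
  L=\frac{k\ln((1-\bb)/\delta)}{-\ln\beta}.
\end{displaymath}
We have $L\ge k$, because $\delta\le\beta(1-\bb)$. Since $c_t=w(1)$ for
$t\ge k$,
\begin{equation}\label{eq:positive}
  f_j(\beta)=\frac{\beta^j(1-z_0)^k-(\beta-z_0)^k}{1-\beta}
  \ge\delta^k-(\delta/2)^k\ge\delta^k/2,\qquad k\le j\le L.
\end{equation}
In particular $C\ge\delta^k/2$, so the numbers
$q_i=2^{-i}\delta^k/(4C)$, $i\ge0$, are at most $1/2$.

The MDP has the states $y_0,\dots,y_k$ and $s_0,\dots,s_k$. Each $y_t$
has a single action. The states $y_0$ and $y_1$ are absorbing, with
rewards 0 and 1 respectively, and for $t\ge2$ the state $y_t$ moves to
$y_{t-1}$ with reward 0. The other states have the following actions.
\begin{itemize}
\item Action 0 at $s_i$, $0\le i\le k$, has reward 0. It moves to each
  $y_t$ with probability $1/(2k+2)$, to $s_i$ with probability $q_i$,
  and to $s_0$ with the remaining probability $1/2-q_i$.
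\item Action 1 at $s_i$, $1\le i\le k$, has reward $\varepsilon_iw_0$.
  It moves to $s_{i-1}$ with probability $1/2$ and to $y_t$ with
  probability $1/(2k+2)+\varepsilon_i\mu_t$, where $\mu_0=-w(1)$,
  $\mu_1=w_0+w_1$, and $\mu_t=w_t$ for $t\ge2$.
\end{itemize}
The $\mu_t$ sum to zero. Take $\varepsilon_1>0$ small enough for the
probabilities to be nonnegative. The numbers
$\varepsilon_1>\varepsilon_2>\dots>\varepsilon_k>0$ will be chosen in
turn below. This MDP has $n=2k+2$ and $m=3k+2$.

Let $\phi$ use action 0 at every $s_i$. Under $\phi$, all the $s_i$ have
the same sequence of expected rewards, and the value of $y_t$ at
discount factor $z$ is $z^{t-1}/(1-z)$ for $t\ge1$. The comparison
series of $(\phi,s_i,1,0)$ is therefore
\begin{displaymath}
  \varepsilon_i\Bigl(w_0+\sum_{t=1}^k\frac{\mu_tz^t}{1-z}\Bigr)
  =\varepsilon_if(z).
\end{displaymath}
For $\beta\ne z_0$ we have $f(\beta)<0$, so $\phi$ is the unique optimal
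policy. A successful scheme must delete action 1 at each of
$s_1,\dots,s_k$, and nothing else.

In any run of such a scheme, the vector $e_j=V_j-v^\phi_j$ is
nonnegative. It vanishes at every $y_t$ and at every $s_i$ where action
1 is absent, because no state with a choice can be reached from these
states. Where action 1 is present, \eqref{eq:recursion} reads
\begin{equation}\label{eq:chain}
  e_j(s_i)=\max\Bigl\{\beta q_ie_{j-1}(s_i),\;
  \varepsilon_if_j(\beta)+\tfrac{\beta}{2}e_{j-1}(s_{i-1})\Bigr\},
\end{equation}
and action 1 is greedy if the second term is the larger. There are two
cases.

Suppose first that action 1 is absent at $s_{i-1}$. Then $e_j(s_i)\le
C\varepsilon_i$ by induction, so the first term in \eqref{eq:chain} is
at most $\varepsilon_i\delta^k/4$. By \eqref{eq:positive}, action 1 is
greedy at $s_i$ for $k\le j\le L$.

Suppose next that action 1 is present at $s_{i-1}$, and write
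$E_j=e_j(s_{i-1})$. Applying \eqref{eq:chain} to $s_{i-1}$, and using
\eqref{eq:positive}, gives
\begin{equation}\label{eq:E}
  E_j\ge2\beta q_iE_{j-1}\quad(j\ge1),\qquad
  E_k\ge\varepsilon_{i-1}\delta^k/2.
\end{equation}
We claim that $e_j(s_i)\le\frac{\beta}{2}E_{j-1}+C\varepsilon_i$ for
$j\ge1$. The second term in \eqref{eq:chain} always obeys this bound,
and the first term is zero for $j=1$. For $j\ge2$, induction and
\eqref{eq:E} show that the first term is at most
\begin{displaymath}
  \beta q_i\bigl(\tfrac{\beta}{2}E_{j-2}+C\varepsilon_i\bigr)
  \le\tfrac{\beta}{4}E_{j-1}+C\varepsilon_i.
\end{displaymath}
This proves the claim. It also shows that, for $k<j\le T$, the second
term minus the first is at least
\begin{displaymath}
  \tfrac{\beta}{4}E_{j-1}-2C\varepsilon_i
  \ge\tfrac{\beta}{8}(2\beta q_i)^T\varepsilon_{i-1}\delta^k
  -2C\varepsilon_i.
\end{displaymath}
Choose $\varepsilon_i$ so small that the right side is positive at
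$\beta=\bb-\delta$. It is then positive on the whole interval, and
action 1 is greedy at $s_i$ for $k<j\le T$.

Every run has at least $n>k$ iterations. So a run of at most $T$
iterations can delete action 1 at $s_i$ only if this action is already
absent at $s_{i-1}$ and the run is longer than $L$. If no run is longer
than $T$, the $k$ nonoptimal actions must be deleted in order, at most
one per run. This proves the following statement.

\begin{theorem}\label{thm:lower}
  For the above MDP and every $\beta\in[\bb-\delta,\bb]$ other than
  $z_0$, each successful restart scheme has either a run longer than
  $T$ or $k=(n-2)/2$ runs longer than $L$. In particular, if $T$ is
  chosen large enough, the scheme performs at least
  \begin{displaymath}
    \frac{(n-2)^2}{4}\cdot\frac{\ln((1-\bb)/\delta)}{-\ln\beta}
  \end{displaymath}
  iterations.
\end{theorem}

Since $T$ is arbitrary, a scheme whose running time is bounded in terms
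of $n$, $m$, $\bb$, and $\delta$ needs on the order of $n$ restarts.
For fixed $\bb$ and $\delta\le2^{-n}$, the lower bound is of order
$mn\ln(1/\delta)$, and so is the upper bound of
Corollary~\ref{cor:random} for this MDP. For fixed $\delta$, the two
bounds differ by a factor of order $n$, which comes from the term
$\ln|F|$. Whether that term can be replaced by $\ln m$ is left open.

\begin{thebibliography}{99}

\bibitem{asadi2026}
A.~Asadi, K.~Chatterjee, R.~Luo, Algorithms with smoothed
polynomial-time complexity for deterministic discounted-sum and
mean-payoff games, arXiv:2610.14150 (2026).

\bibitem{blackwell1962}
D.~Blackwell, Discrete dynamic programming, Ann. Math. Statist. 33
(1962) 719--726.

\bibitem{feinberg2020}
E.~A. Feinberg, G.~He, Complexity bounds for approximately solving
discounted MDPs by value iterations, Oper. Res. Lett. 48 (2020)
543--548; see also arXiv:2001.10174.

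\bibitem{feinberg2025}
E.~A. Feinberg, G.~He, Properties of turnpike functions for discounted
finite MDPs, preprint (2025).

\bibitem{feinberg2014}
E.~A. Feinberg, J.~Huang, The value iteration algorithm is not strongly
polynomial for discounted dynamic programming, Oper. Res. Lett. 42
(2014) 130--131.

\bibitem{feinberg2014b}
E.~A. Feinberg, J.~Huang, B.~Scherrer, Modified policy iteration
algorithms are not strongly polynomial for discounted dynamic
programming, Oper. Res. Lett. 42 (2014) 429--431.

\bibitem{graur2026}
A.~Graur, A.~Sidford, T.-W. Tu, Randomization for faster exact
optimization of discounted Markov decision processes, arXiv:2606.05110
(2026).

\bibitem{hansen2013}
T.~D. Hansen, P.~B. Miltersen, U.~Zwick, Strategy iteration is strongly
polynomial for 2-player turn-based stochastic games with a constant
discount factor, J. ACM 60 (2013) 1:1--1:16.

\bibitem{lewis2019}
M.~E. Lewis, A.~Paul, Uniform turnpike theorems for finite Markov
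decision processes, Math. Oper. Res. 44 (2019) 1145--1160.

\bibitem{loff2026}
B.~Loff, M.~Skomra, Smoothed analysis of policy iteration and value
iteration for deterministic discounted and mean-payoff games played on
any graph, arXiv:2610.22149 (2026).

\bibitem{macqueen1967}
J.~MacQueen, A test for suboptimal actions in Markovian decision
problems, Oper. Res. 15 (1967) 559--561.

\bibitem{miller1969}
B.~L. Miller, A.~F. Veinott, Jr., Discrete dynamic programming with a
small interest rate, Ann. Math. Statist. 40 (1969) 366--370.

\bibitem{puterman1994}
M.~L. Puterman, Markov Decision Processes: Discrete Stochastic Dynamic
Programming, Wiley, New York, 1994.

\bibitem{puterman1978}
M.~L. Puterman, M.~C. Shin, Modified policy iteration algorithms for
discounted Markov decision problems, Management Sci. 24 (1978)
1127--1137.

\bibitem{scherrer2016}
B.~Scherrer, Improved and generalized upper bounds on the complexity of
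policy iteration, Math. Oper. Res. 41 (2016) 758--774.

\bibitem{spielman2004}
D.~A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the
simplex algorithm usually takes polynomial time, J. ACM 51 (2004)
385--463.

\bibitem{tseng1990}
P.~Tseng, Solving $H$-horizon, stationary Markov decision problems in
time proportional to $\log(H)$, Oper. Res. Lett. 9 (1990) 287--297.

\bibitem{ye2011}
Y.~Ye, The simplex and policy-iteration methods are strongly polynomial
for the Markov decision problem with a fixed discount rate, Math. Oper.
Res. 36 (2011) 593--603.

\end{thebibliography}

\end{document}
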